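\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Stochastic Optimization\\ with Multiple Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Basu and Nandy that multiple cooperative stochastic approximation has expected optimality gap and expected constraint violation of order $1/\sqrt N$. As printed, the theorem is false: in a one-dimensional example the expected gap does not tend to zero. We prove both rates, for the same algorithm and parameters, whenever the problem has a strictly feasible point. Without such a point, we prove the constraint bound on the event that the output is defined, and both rates at any fixed confidence level. The proof evaluates one inequality at two points. It is self-contained and needs only second moments, with no concentration inequality, Donsker theorem or FKG inequality.
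\end{abstract}

\section{Introduction}

Our subject is the convex program
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\X} && f(x):=\E F(x,\xi_0)\\
&\text{subject to} && g_j(x):=\E G_j(x,\xi_j)\le 0,\qquad j=1,\dots,m.
\end{aligned}
\end{equation}
The set $\X\subset\mathbb R^n$ is compact and convex, the integrands are convex in $x$, and their expectations are finite and continuous. We suppose that the program is feasible and write $x^*$ for a solution. Such programs model, for example, risk limits in finance and guardrail metrics in online experiments \cite{BN}.

The feasible set is known only through samples, so one cannot project onto it. Switching methods, which go back to Polyak \cite{Polyak}, avoid the projection. They step along the objective when the iterate looks feasible and along a violated constraint otherwise. Bayandina et al.\ \cite{Bayandina} and Grimmer and Li \cite{GL} analyze such methods when constraint values are exact. Lan and Zhou \cite{LZ} allow one estimated constraint in their cooperative stochastic approximation. Their high-probability bounds, and the recent ones of Luo et al.\ \cite{Luo}, assume light tails. Among primal-dual methods, that of Yu, Neely and Wei \cite{YNW} attains the rate $1/\sqrt N$ under Slater's condition, that is, when a strictly feasible point exists. Yu, Lee and Lee \cite{YLL} remove this condition at the cost of a logarithm in the violation.

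Basu and Nandy \cite{BN} extended the method of Lan and Zhou to several constraints, all tested on a single reused sample of size $L\asymp N$. Their main result (Theorem 2 of \cite{BN}) asserts that the output $\hat x$ after $N$ steps satisfies
\begin{equation}\label{eq:claim}
\E[f(\hat x)-f(x^*)]=\Ocal\Big(\frac1{\sqrt N}\Big),\qquad
\E[g_j(\hat x)]=\Ocal\Big(\frac1{\sqrt L}+\frac1{\sqrt N}\Big)\quad(1\le j\le m).
\end{equation}
Their argument, the only one we know for this setting, uses seven lemmas and an intermediate theorem. Its main difficulty is that $\hat x$ averages a random number of iterates. The step that removes this random denominator, inequality (19) of \cite{BN}, applies Jensen's inequality to $1/x$ as though that function were concave.

This step cannot be repaired under the printed hypotheses, because \emph{the first bound in \eqref{eq:claim} is false under them}. We therefore do not prove the statement as printed. We prove all of \eqref{eq:claim} after adding Slater's condition, and we show that the resulting dependence on the Slater margin is of the right order. In other respects our statement is stronger than the original. It bounds the positive parts of the errors, has explicit constants, and does not require the tuning constants to be large. The same proof gives both rates in probability without Slater's condition.

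The ingredients are known. Lemma \ref{lem:md} is the mirror descent estimate of Nemirovski et al.\ \cite{NJLS}, and Lemma \ref{lem:unif} combines symmetrization with Maurer's contraction argument \cite{Maurer}. We prove both in full. Splitting the mirror descent estimate into accepted and rejected steps is standard \cite{Bayandina,LZ}. The use of both an optimum and a Slater point as reference points appears in the work of Grimmer and Li \cite{GL} on strongly convex problems. What we add is the removal of the random denominator by a single multiplication, and the counterexample.

Section \ref{sec:algo} recalls the algorithm and Section \ref{sec:conv} proves its convergence. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:disc} closes with a discussion. The two lemmas are proved in Section \ref{sec:supp}.

\section{Multiple Cooperative Stochastic Approximation (MCSA)}\label{sec:algo}

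Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. Fix a differentiable function $\psi$ on $\X$ that is $1$-strongly convex for $\|\cdot\|$. Its Bregman divergence and proximal projection are
\[
B_\psi(z,x):=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle,\qquad
P_x(y):=\argmin_{z\in\X}\{\langle y,z\rangle+B_\psi(z,x)\}.
\]
Thus $B_\psi(z,x)\ge\frac12\|z-x\|^2$. As in \cite{BN}, the constant $D^2:=\sup_{z,x\in\X}B_\psi(z,x)$ is taken to be finite.

Write $G_0:=F$ and $g_0:=f$, and let $G_j'(x,\xi)$ be a measurable choice of subgradient in $x$. Before the run, the algorithm draws i.i.d.\ copies $\tilde\xi_{j,1},\dots,\tilde\xi_{j,L}$ of each $\xi_j$, $j\ge1$. This \emph{test sample} defines
\[
\hat G_j(x):=\frac1L\sum_{\ell=1}^L G_j(x,\tilde\xi_{j,\ell}).
\]
The stepsize and tolerance are those of \cite{BN}, namely
\begin{equation}\label{eq:params}
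\gamma=\frac{\sqrt2K_1}{\sqrt N},\qquad \eta=\frac{\sqrt2K_2}{\sqrt N},
\end{equation}
where $K_1,K_2>0$ are now arbitrary constants.

\begin{algorithm}[h]
\caption{MCSA \cite{BN}}\label{alg}
\begin{algorithmic}[1]
\State Input: a fixed point $x_1\in\X$, the parameters \eqref{eq:params}, and a burn-in index $1\le s\le N$
\For{$t=1,\dots,N$}
\State If $\hat G_j(x_t)\le\eta$ for every $j\ge1$, put $j_t=0$
\State Otherwise pick $j_t$ at random among the $j\ge 1$ with $\hat G_j(x_t)>\eta$
\State Put $h_t=G'_{j_t}(x_t,\xi_{j_t,t})$ and $x_{t+1}=P_{x_t}(\gamma h_t)$
\EndFor
\State \Return $\hat x=|\B|^{-1}\sum_{t\in\B}x_t$, where $\B=\{s\le t\le N: j_t=0\}$
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, $(\xi_{0,t},\dots,\xi_{m,t})$ is a fresh copy of $(\xi_0,\dots,\xi_m)$, independent of the test sample, the earlier steps and $j_t$. The output is undefined in \cite{BN} when $\B=\emptyset$. We then put $\hat x=x_1$, although any point of $\X$ would serve in all our results. Let $T:=N-s+1$. Asymptotic statements assume $T\asymp N$, which is also implicit in the bound $\E|\B|\ge cN$ on which \cite{BN} relies.

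\section{Convergence Analysis}\label{sec:conv}

The iterates, the set $\B$ and the estimates $\hat G_j$ all depend on one another. We never need to describe this dependence, because we combine our inequalities along each sample path and take expectations last.

\medskip\noindent\textbf{Proof Overview:}
Lemma \ref{lem:md} bounds the optimization error and Lemma \ref{lem:unif} bounds the error of the feasibility test. Together they give one inequality, valid at every feasible reference point, which involves the fraction $\beta=|\B|/T$ of accepted steps. At $x^*$ it bounds $\beta$ times the gap from above. At a strictly feasible point it bounds $\beta$ from below. Multiplying the second bound by the gap eliminates $\beta$.

\subsection{Supporting Results}

\textbf{Bregman Divergence:} The first hypothesis is Assumption 1 of \cite{BN}.

\begin{assumption}\label{as:grad}
$\E\|G_j'(x,\xi_j)\|_*^2\le M^2$ for all $x\in\X$ and $0\le j\le m$.
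\end{assumption}

Put $V:=\sqrt2DM$ and $a_+:=\max\{a,0\}$. Since $\|x-y\|\le\sqrt2D$ on $\X$, convexity gives
\begin{equation}\label{eq:osc}
g_j(x)-g_j(y)\le\E\langle G_j'(x,\xi_j),x-y\rangle\le V\qquad(x,y\in\X,\ 0\le j\le m).
\end{equation}

\begin{lemma}\label{lem:md}
For a fixed $z\in\X$, let $R(z):=\frac1T\sum_{t=s}^N\big(g_{j_t}(x_t)-g_{j_t}(z)\big)$. Under Assumption \ref{as:grad},
\[
\E[R(z)_+]\le\varepsilon_1:=\frac{D^2}{\gamma T}+\frac{\gamma M^2}{2}+\frac{V}{\sqrt T}.
\]
\end{lemma}

\noindent\textbf{Uniform Error of the Test:} The second hypothesis is Assumption 3 of \cite{BN}, together with finiteness of a variance. That paper uses finite variances without listing them, in its central limit theorem and in the covariance of its Lemma 5.

\begin{assumption}\label{as:lip}
For $1\le j\le m$ and $x,y\in\X$ we have $|G_j(x,\xi)-G_j(y,\xi)|\le\phi_j(\xi)|x-y|$, where $\E[\phi_j(\xi_j)^2]\le\Phi^2<\infty$. Also $\operatorname{Var}G_j(x_1,\xi_j)\le\sigma^2<\infty$.
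\end{assumption}

\begin{lemma}\label{lem:unif}
Let $\Delta:=\max_{1\le j\le m}\sup_{x\in\X}|\hat G_j(x)-g_j(x)|$, and let $r$ be the Euclidean diameter of $\X$. Under Assumption \ref{as:lip},
\[
\E\Delta\le\varepsilon_2:=\frac{m\,(\sigma+r\Phi\sqrt{8\pi n})}{\sqrt L}.
\]
\end{lemma}

\subsection{Main Result}

Let $\varepsilon:=\varepsilon_1+\varepsilon_2$. Then $\varepsilon=\Ocal(1/\sqrt N+1/\sqrt L)$, with a constant that does not involve $K_2$. Denote the gap and the largest violation by
\[
u:=\big(f(\hat x)-f(x^*)\big)_+,\qquad v:=\max_{1\le j\le m}g_j(\hat x)_+ .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:grad} and \ref{as:lip} hold.
\begin{enumerate}
\item[(a)] We have $\E[v\,\one_{\{\B\ne\emptyset\}}]\le\eta+\varepsilon$ and
$P(\B\ne\emptyset,\ u\le\eta,\ v\le2\eta)\ge1-\varepsilon/\eta$.
\item[(b)] If some $\bar x\in\X$ satisfies $g_j(\bar x)\le-\rho<0$ for all $j\ge1$, then $P(\B=\emptyset)\le\varepsilon/\rho$ and
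\[
\E u\le\Big(1+\frac{2V}{\rho}\Big)\varepsilon,\qquad
\E v\le\eta+\Big(1+\frac V\rho\Big)\varepsilon .
\]
\end{enumerate}
\end{theorem}

When $L=\Omega(N)$, part (b) gives both bounds in \eqref{eq:claim}. In the same regime $\varepsilon/\eta=\Ocal(1/K_2)$ uniformly in $N$. So part (a) gives both rates at any prescribed confidence level once $K_2$ is large enough.

\begin{proof}
Let $\beta:=|\B|/T$ and $W(z):=R(z)_++\Delta$. By the two lemmas, $\E W(z)\le\varepsilon$ for each fixed $z\in\X$.

Suppose that $g_j(z)\le-b\le0$ for all $j\ge1$. By convexity of $f$, the terms of $R(z)$ with $t\in\B$ contribute at least $\beta(f(\hat x)-f(z))$. For every other term $\hat G_{j_t}(x_t)>\eta$, and so $g_{j_t}(x_t)-g_{j_t}(z)\ge\eta-\Delta+b$. Hence, whether or not $\B$ is empty,
\begin{equation}\label{eq:key}
\beta\big(f(\hat x)-f(z)\big)+(1-\beta)(\eta+b)\le W(z).
\end{equation}
Also $g_j(x_t)\le\eta+\Delta$ for $t\in\B$ and $j\ge1$. By convexity of $g_j$,
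\begin{equation}\label{eq:viol}
v\le\eta+\Delta\qquad\text{whenever }\B\neq\emptyset.
\end{equation}

(a) The first claim follows from \eqref{eq:viol}. By Markov's inequality, $W(x^*)<\eta$ with probability at least $1-\varepsilon/\eta$. On this event, \eqref{eq:key} with $(z,b)=(x^*,0)$ gives $\beta(f(\hat x)-f(x^*)-\eta)<0$. Thus $\beta>0$ and $u\le\eta$. Moreover $\Delta\le W(x^*)<\eta$, so $v\le2\eta$.

(b) By \eqref{eq:osc} and the feasibility of $x^*$, we always have $u,v\le V$. Apply \eqref{eq:key} at $(x^*,0)$, and then at $(\bar x,\rho)$ using $f(\hat x)-f(\bar x)\ge-V$. This gives
\begin{equation}\label{eq:two}
\beta u\le W(x^*),\qquad \rho\le(V+\rho)\beta+W(\bar x).
\end{equation}
Multiply the second inequality by $u$ and insert the first:
\begin{equation}\label{eq:product}
\rho u\le(V+\rho)\,W(x^*)+V\,W(\bar x).
\end{equation}
Taking expectations proves the bound on $\E u$. If $\B=\emptyset$, then $W(\bar x)\ge\rho$ by \eqref{eq:two}, and this has probability at most $\varepsilon/\rho$. Together with \eqref{eq:viol}, it follows that $\E v\le\eta+\varepsilon+V\varepsilon/\rho$.
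\end{proof}

\section{Counterexamples}\label{sec:ex}

This section shows why part (b) needs its extra hypothesis. We use a one-dimensional version of the Gaussian model simulated in \cite{BN}:
\begin{equation}\label{eq:example}
\X=[0,1],\quad\psi(x)=\tfrac12x^2,\quad m=1,\quad F(x,\xi_0)=-x,\quad G_1(x,\xi_1)=\xi_1x-\rho,
\end{equation}
where $\xi_1\sim\mathcal N(\mu,1)$, $0\le\mu\le1$ and $\rho\ge0$. All these problems are feasible. They satisfy Assumptions \ref{as:grad} and \ref{as:lip} with $M^2=\Phi^2=2$ and $\sigma=1$.

\subsection{Failure of the Printed Theorem}

Let $Q(a):=P(\mathcal N(0,1)\ge a)$.

\begin{proposition}\label{prop:false}
In \eqref{eq:example} with $\mu=0$, for every $x_1\in\X$ and every $s<N$,
\[
\E[f(\hat x)-f(x^*)]\ge\frac12\,Q\big(2(\eta+\rho)\sqrt L\big)\,Q\Big(\frac1{\gamma\sqrt{N-s}}\Big).
\]
The same bound holds conditionally on $\B\ne\emptyset$.
\end{proposition}

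\begin{proof}
Here $g_1\equiv-\rho$ and $x^*=1$, so the gap is $1-\hat x\ge0$. We have $\hat G_1(x)=\bar\xi x-\rho$, where $\bar\xi\sim\mathcal N(0,1/L)$ is the mean of the test sample. The events
\[
A_1:=\{\bar\xi\ge2(\eta+\rho)\},\qquad A_2:=\Big\{\gamma\sum_{t=s}^{N-1}\xi_{1,t}\ge1\Big\}
\]
are independent, and their probabilities are the two $Q$-factors.

Suppose that $\B=\emptyset$. The point $0$ always passes the test, so $x_s,\dots,x_N$ are all positive. For $s\le t<N$, the point $x_{t+1}$ is the projection of $x_t-\gamma\xi_{1,t}$ onto $[0,1]$. Being positive, it is at most $x_t-\gamma\xi_{1,t}$. Summing gives $0<x_N\le1-\gamma\sum_{t=s}^{N-1}\xi_{1,t}$. Hence $\B\neq\emptyset$ on $A_2$.

On $A_1$, only points $x\le\frac12$ pass the test. So on $A_1\cap A_2$ we have $\B\ne\emptyset$ and $1-\hat x\ge\frac12$.
\end{proof}

Take $\rho=0$, so that the problem does not depend on $N$. For any $K_1,K_2>0$ and $L\asymp T\asymp N$, both arguments of $Q$ stay bounded. The expected gap therefore stays above a positive constant, contradicting \eqref{eq:claim}. The remaining hypothesis of \cite{BN}, its light-tail Assumption 2, also holds here, because the variables it concerns vanish when $g_1\equiv0$. The point $x^*$ minimizes $f$ over all of $\X$, so it does not matter whether the $x^*$ of \cite{BN} is read as a constrained or an unconstrained minimizer.

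With $\rho=1/\sqrt N$ the expected gap again stays above a positive constant, while $\varepsilon\asymp\rho$. Thus the factor $1+2V/\rho$ in Theorem \ref{thm:main}(b) cannot be replaced by one that is $o(1/\rho)$ as $\rho\to0$.

\subsection{Other Algorithms}

No change of algorithm yields \eqref{eq:claim} from $\Ocal(N)$ samples with constants that depend only on $\X$, $m$ and the constants in our assumptions. This follows from a two-point argument in the style of Le Cam.

\begin{proposition}\label{prop:any}
Consider \eqref{eq:example} with $\rho=0$ and $\mu$ unknown. Suppose that a method computes $\hat x\in[0,1]$ from at most $cN$ draws of $\xi_1$ and independent randomness, and that its expected gap tends to zero when $\mu=0$. Then $\sup_{0\le\mu\le1}\sqrt N\,\E_\mu[g_1(\hat x)]\to\infty$.
\end{proposition}

\begin{proof}
Fix $a>0$ and let $\mu=a/\sqrt N$, with $N\ge a^2$. The likelihood ratio $\Lambda$ of $\lfloor cN\rfloor$ draws under $\mu$ against $0$ satisfies $\E_0\Lambda^2\le e^{ca^2}$. Since $0\le1-\hat x\le1$, the Cauchy--Schwarz inequality gives
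\[
\E_\mu[1-\hat x]=\E_0[\Lambda(1-\hat x)]\le e^{ca^2/2}\big(\E_0[1-\hat x]\big)^{1/2}\to0 .
\]
Hence $\sqrt N\,\E_\mu[g_1(\hat x)]=a\,\E_\mu\hat x\to a$, and $a$ was arbitrary.
\end{proof}

\section{Discussion}\label{sec:disc}

The expected rates claimed for MCSA hold under Slater's condition, which covers every feasible configuration simulated in \cite{BN}. Without it they hold at any fixed confidence level, but the gap bound can fail in expectation. Inequality \eqref{eq:product} takes the place of the concentration bound, the FKG inequality and the separate theorem on $|\B|$ in the original argument. A direct contraction step takes the place of Donsker classes and bracketing numbers. We have not tried to optimize the dependence on $m$ and $n$ in Lemma \ref{lem:unif}. Any better bound on $\E\Delta$ can be inserted into Theorem \ref{thm:main} without changing its proof.

\begin{thebibliography}{10}

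\bibitem{BN} K.~Basu and P.~Nandy. Optimal convergence for stochastic optimization with multiple expectation constraints. arXiv:1906.03401, 2019.

\bibitem{Bayandina} A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and A.~Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. arXiv:1710.06612, 2017.

\bibitem{GL} B.~Grimmer and D.~Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323, 2023.

\bibitem{LZ} G.~Lan and Z.~Zhou. Algorithms for stochastic optimization with expectation constraints. arXiv:1604.03887, 2016.

\bibitem{Luo} Z.~Luo, A.~Upadhyay, S.~B. Moon, and A.~Hashemi. First-order softmax weighted switching gradient method for distributed stochastic minimax optimization with stochastic constraints. arXiv:2603.05774, 2026.

\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

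\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19:1574--1609, 2009.

\bibitem{Polyak} B.~T. Polyak. A general method of solving extremum problems. \emph{Soviet Mathematics Doklady}, 8:593--597, 1967.

\bibitem{YNW} H.~Yu, M.~J. Neely, and X.~Wei. Online convex optimization with stochastic constraints. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{YLL} K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

\end{thebibliography}

\section{Supplementary Material}\label{sec:supp}

\subsection{Proof of Lemma \ref{lem:md}}

The optimality condition for $x_{t+1}=P_{x_t}(\gamma h_t)$ gives
\begin{align*}
\gamma\langle h_t,x_{t+1}-z\rangle&\le\langle\nabla\psi(x_{t+1})-\nabla\psi(x_t),z-x_{t+1}\rangle\\
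&=B_\psi(z,x_t)-B_\psi(z,x_{t+1})-B_\psi(x_{t+1},x_t).
\end{align*}
Strong convexity gives $\gamma\langle h_t,x_t-x_{t+1}\rangle\le\frac{\gamma^2}2\|h_t\|_*^2+B_\psi(x_{t+1},x_t)$. Add the two inequalities and sum over $s\le t\le N$. With $a_t:=\langle h_t,x_t-z\rangle$, we obtain
\[
\sum_t a_t\le\frac{D^2}\gamma+\frac\gamma2\sum_t\|h_t\|_*^2 .
\]
Let $\E_t$ denote expectation given the test sample, the earlier steps and $j_t$. By convexity, $g_{j_t}(x_t)-g_{j_t}(z)\le\E_ta_t$. Hence
\[
T\,R(z)_+\le\frac{D^2}\gamma+\frac\gamma2\sum_t\|h_t\|_*^2+\Big|\sum_t(a_t-\E_ta_t)\Big| .
\]
Assumption \ref{as:grad} gives $\E_t\|h_t\|_*^2\le M^2$ and $\E_ta_t^2\le V^2$. The martingale differences $a_t-\E_ta_t$ are orthogonal, so the last term has expectation at most $V\sqrt T$. Take expectations and divide by $T$. \qed

\subsection{Proof of Lemma \ref{lem:unif}}

All suprema are over $\X$. Let $\theta$ be a uniform random sign and let $w\sim\mathcal N(0,\frac\pi2I_n)$, so that $\E|\langle w,y\rangle|=|y|$ for every $y$. For a continuous function $A$ and a $\kappa$-Lipschitz function $H$ on $\X$, we have, following \cite{Maurer},
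\begin{align}
\E\sup_x\,[A(x)+\theta H(x)]&=\tfrac12\sup_{x,y}\,[A(x)+A(y)+H(x)-H(y)]\notag\\
&\le\tfrac12\,\E\sup_{x,y}\,[A(x)+A(y)+\kappa|\langle w,x-y\rangle|]\notag\\
&=\E\sup_x\,[A(x)+\kappa\langle w,x-x_1\rangle].\label{eq:contract}
\end{align}
In the last step, symmetry in $x$ and $y$ lets us drop the absolute value. Writing $x-y=(x-x_1)-(y-x_1)$ then splits the supremum into two terms, which have equal means because $w$ and $-w$ have the same law.

Fix $j\ge1$ and put
\[
H_\ell(x):=G_j(x,\tilde\xi_{j,\ell})-G_j(x_1,\tilde\xi_{j,\ell}),\qquad
\kappa_\ell:=\phi_j(\tilde\xi_{j,\ell}),\qquad
Z:=\sum_{\ell=1}^L(H_\ell-\E H_\ell).
\]
Let $H_\ell^\circ$, $\theta_\ell$ and $w_\ell$ be copies of $H_\ell$, $\theta$ and $w$, independent of each other and of the test sample. By Jensen's inequality and the symmetry of $H_\ell-H_\ell^\circ$, for either choice of sign,
\[
\E\sup_x\,(\pm Z(x))\le\E\sup_x\sum_\ell\theta_\ell\big(H_\ell(x)-H^\circ_\ell(x)\big)\le2\,\E\sup_x\sum_\ell\theta_\ell H_\ell(x).
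\]
Now apply \eqref{eq:contract} to one summand at a time, conditioning on the test sample and on the variables in the other summands. This yields
\[
\E\sup_x\sum_\ell\theta_\ell H_\ell(x)\le\E\sup_x\Big\langle\sum_\ell\kappa_\ell w_\ell,\,x-x_1\Big\rangle
\le r\Big(\E\Big|\sum_\ell\kappa_\ell w_\ell\Big|^2\Big)^{1/2}\le r\Phi\sqrt{\pi nL/2}.
\]
Since $Z(x_1)=0$, we have $\sup|Z|\le\sup Z+\sup(-Z)$. Therefore $\E\sup|Z|\le r\Phi\sqrt{8\pi nL}$. Finally,
\[
\hat G_j(x)-g_j(x)=\frac{Z(x)}L+\big(\hat G_j(x_1)-g_j(x_1)\big),
\]
and the last term has mean absolute value at most $\sigma/\sqrt L$. Summing over $j$ proves the lemma. \qed

\end{document}
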